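# A One-Player Analysis of the Robust Zero-Sum Game for Pool-based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the convergence theorem of Zhu, Li, Wang, Gong and Yang for robust pool-based active learning. Their algorithm is a game in which one player trains a classifier and the other chooses sampling probabilities. We show that the second player need not be analyzed: the robust risk has a sharp minimum, and neither the admissible reweightings nor the label noise can flatten it. The theorem then follows from the basic recursion of stochastic gradient descent. The proof accounts for the reuse of queried labels, removes three of the original hypotheses, and gives the dimension-free rate $O(1/\sqrt T+1/n)$ in place of $O(1/\sqrt T+1/n^\beta)$. In addition, a synthetic example shows that the hidden constant cannot be independent of the size of the uncertainty set.

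## 1 Introduction

In pool-based active learning (PAL), a learner receives $n$ unlabeled examples and decides which labels to request. Zhu et al. [1] couple this decision with training through a zero-sum game. Their main result [1, Theorem 3] states that a uniformly chosen iterate among the first $T$ has expected excess robust risk $O(1/\sqrt T+1/n^\beta)$, where $\beta\in(0,1]$ is an assumed statistical rate. Their other theorem carries over results of [2] to motivate the objective, and is not needed here.

Viewed as a statement about a game, the theorem presents three difficulties: (i) the sampling player uses biased gradients, since it must guess the missing labels; (ii) each label is drawn once and then reused, so the model player's gradients are also biased; and (iii) the guarantee concerns a single iterate, whereas regret bounds control an average of iterates.

We replace the game analysis by one inequality. With high probability over the labels, *every* admissible sampling distribution pulls *every* model toward the robust minimizer at a constant rate. This disposes of all three difficulties at once. The proof takes about a page and quotes only the inequalities of Pinsker and McDiarmid.

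## 2 Related Work

The relevant studies fall into two categories, namely saddle-point methods and the stability of sharp minima.

In saddle-point methods [3, 4], one bounds the regret of each player and adds the two bounds. The updates in [1] are derived from this viewpoint. The cost of this route is that the bias of the sampling player must be bounded through a model of the labels and then absorbed into the excess risk. Difficulties (ii) and (iii) require further arguments. This comparison rests on the main text and assumptions of [1], as we did not have access to its supplement. We know of no later proof of the theorem.

The stability of sharp minima is classical [5]. Nedić and Bertsekas [6] showed that subgradient methods converge to a sharp minimum despite small persistent errors. Shapiro and Homem-de-Mello [7] showed, by uniform convergence of directional derivatives, that a sharp minimum survives sampling except with exponentially small probability. These two works are the closest to ours, and we borrow both ideas. Our estimate of the label noise is a two-point version of the symmetrization and contraction argument [8], proved one coordinate at a time as in [9].

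Our contribution is to observe that the entire sampling player of [1] is such a small error. As a result, we need no mirror-descent inequality, no duality gap and no estimate of the label probabilities.

## 3 A One-Player Analysis for PAL

Subsection 3.1 fixes the notation and subsection 3.2 recalls the algorithm. The results are stated in subsection 3.3 and extended in subsection 3.4. Complete proofs are in the Supplement below.

### 3.1 Preliminaries and The Basic Idea

Fix a pool $x_1,\dots,x_n\in\mathbb R^d$. The labels $y_i\in\{-1,1\}$ are independent, with $y_i\sim P(Y|x_i)$. Let $\Omega\subseteq\mathbb R^d$ be closed and convex, and let $\|\cdot\|$ be the Euclidean norm. As in [1, Theorem 3], the loss is $\ell(w;x,y)=\ell(yw^\top x)$ with $\ell$ convex. We write $\nabla\ell(w;x,y)=\ell'(yw^\top x)\,yx$, where $\ell'$ is a subgradient. With $\bar\ell_i(w)=\mathrm E\,\ell(w;x_i,y_i)$, the robust risk is

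$$\mathcal R(w)=\max_{p\in\Delta_n}\sum_{i=1}^n p_i\bar\ell_i(w),\qquad \Delta_n=\Big\{p\ge0:\ \sum_i p_i=1,\ D(p,\mathbb 1/n)\le\frac\rho n\Big\},$$

where $D$ is the KL divergence and $\rho\ge0$ is a parameter. Let $\widehat w$ minimize $\mathcal R$ over $\Omega$.

We use only one property of $\Delta_n$. Pinsker's inequality $\|p-q\|_1^2\le2D(p,q)$ gives

$$\delta:=\max_{p\in\Delta_n}\|p-\mathbb 1/n\|_1\le\sqrt{2\rho/n}.\tag{1}$$

The basic idea is that reweighting changes the slope of the objective by $O(\delta)$, and label noise changes it by $O(1/\sqrt n)$. Around a sharp minimum the slope is at least a constant, so it stays positive.

**The Euclidean domain.** The squared Euclidean distance is also considered in [1]. The variance identity in [1, Theorem 1] requires the scaling $\|p-\mathbb 1/n\|^2\le\rho/n^2$, as in [2], although the printed bound is $\rho/n$. With this scaling, (1) holds by the Cauchy–Schwarz inequality and our results apply unchanged. With the printed scaling, the Euclidean version of the convergence theorem is false (see Section 4).

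### 3.2 The Algorithmic Framework

**Algorithm 1** (Zhu et al. [1]). Start from $w_1\in\Omega$ and $p_1=\mathbb 1/n$. For $t=1,\dots,T$:

1. Draw $i_t\sim p_t$, and query $y_{i_t}$ unless it is already known.
2. Set $w_{t+1}=\Pi_\Omega[w_t-\eta\nabla\ell(w_t;x_{i_t},y_{i_t})]$.
3. Set $q_t=p_t\circ\exp(\alpha\hat v_t)$ and $p_{t+1}=\arg\min_{p\in\Delta_n}D(p,q_t)$.

Here $\Pi_\Omega$ is the Euclidean projection. The $i$-th entry of $\hat v_t$ is $\ell(w_t;x_i,y_i)$ if $y_i$ is known. Otherwise it is the average of $\ell(w_t;x_i,\pm1)$ under the label probabilities predicted by $w_t$. From Step 3, our convergence proof uses only that $p_{t+1}\in\Delta_n$.

### 3.3 Theoretical Analysis

**Assumption 1.** *There are positive constants $\hat c,r,M,G$ such that, for all $w\in\Omega$,*

- $\|w-\widehat w\|\le\hat c\,(\mathcal R(w)-\mathcal R(\widehat w))$;
- $\|w\|\le r$, $\ \ell(w;x_i,y)\in[0,M]$ *and* $\|\nabla\ell(w;x_i,y)\|\le G$ *for all $i$ and $y=\pm1$.*

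**Remark:** These conditions are part of [1, Assumption 2]. That assumption has three further requirements, which we drop:

- an error bound of order $1/n^\beta$ between $\widehat w$ and the true risk minimizer $w_*$;
- a logistic label model with parameter $w_*$;
- the inequality $MR\hat c\le1/2$, where $\|x_i\|\le R$.

The last one excludes the standard hinge and logistic losses unless $\Omega$ is a single point. Indeed, for these losses $\mathcal R$ is $R$-Lipschitz, so $R\hat c\ge1$, while $M\ge\ell(0)\ge\log2$ by convexity.

Below, $\kappa=G\hat c$, and $\tau$ is uniform on $\{1,\dots,T\}$ and independent of the run. Expectations are over the labels, the sampled indices and $\tau$.

**Theorem 1.** *Under Assumption 1, if $\delta+1/\sqrt n\le1/(8\kappa)$, then for all $\eta>0$ and $\alpha\ge0$,*

$$\mathrm E[\mathcal R(w_\tau)-\mathcal R(\widehat w)]\le\kappa\Big(\frac{4r^2}{\eta T}+\eta G^2\Big)+M\exp\Big(-\frac n{32\kappa^2}\Big).$$

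**Corollary 2.** *Under Assumption 1, let $\eta=\eta_0/\sqrt T$ with $\eta_0>0$. For all $n,T\ge1$ and $\rho,\alpha\ge0$,*

$$\mathrm E[\mathcal R(w_\tau)-\mathcal R(\widehat w)]\le\frac{\kappa\,(4r^2/\eta_0+\eta_0G^2)}{\sqrt T}+\frac{Mn_0}{n},\qquad n_0=64\kappa^2\big(1+\sqrt{2\rho}\big)^2 .$$

*If $\rho\le n/(512\kappa^2)$, the same bound holds with $n_0=256\kappa^2$.*

**Remark:** Since $1/n\le1/n^\beta$, Corollary 2 implies [1, Theorem 3] for every $\rho$ and every $\beta\in(0,1]$. It imposes no relation between $n$, $T$ and $d$. Its last sentence even allows $\rho$ to grow linearly in $n$, with constants that do not depend on $\rho$.

### 3.4 Extensions

**The averaged output.** Since $\mathcal R$ is convex, the same bounds hold for $\frac1T\sum_tw_t$.

**Initially labeled data.** A label given in advance is a label with a degenerate distribution, which the proof allows.

**Other query strategies.** Step 3 may be replaced by any rule that selects $p_{t+1}\in\Delta_n$ from the history. The guarantee therefore does not distinguish the rule of [1] from uniform sampling.

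## 4 A Synthetic Example

This section is not needed for the results above. It shows that they do not extend to domains with $\delta$ of order one. The example is a form of matching pennies, in which learning dynamics are known to cycle [11].

Let $n$ be even, with half of the pool equal to $e_1\in\mathbb R^2$ and half equal to $e_2$. Take

$$\ell(z)=|z|,\qquad \Omega=\{w(s)=(\tfrac15+s,\tfrac15-s):\ |s|\le\tfrac1{10}\}.$$

Let $\Delta_n$ be either the KL domain with $\rho=n\log2$, or the printed Euclidean domain $\|p-\mathbb 1/n\|^2\le\rho/n$ with $\rho=1$. Both contain every probability vector that is constant on each half of the pool. The losses on the two halves are $\frac15\pm s$ whatever the labels. Hence $\mathcal R(w(s))=\frac15+|s|$ and $\widehat w=w(0)$.

Let the population give equal mass to $e_1$ and $e_2$, and an arbitrarily small remaining mass to $(e_1-e_2)/2$, where the loss is $|s|$. Then $w_*=\widehat w$. Draw the labels from the logistic model with parameter $w_*$. All of [1, Assumption 2] now holds, with $M=3/10$, $R=G=1$ and $\hat c=\sqrt2$.

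**Proposition 3.** *In this example, let $\alpha=\alpha_0/\sqrt T$ and $\eta=\eta_0/\sqrt T$ with $\alpha_0,\eta_0>0$. There are $c_0,T_0>0$, independent of $n$, such that $\mathrm E[\mathcal R(w_\tau)-\mathcal R(\widehat w)]\ge c_0T^{-3/8}$ for all $T\ge T_0$.*

**Remark:** Taking $n\ge T^{1/(2\beta)}$ rules out the rate $O(1/\sqrt T+1/n^\beta)$ for these two domains. Thus no proof of [1, Theorem 3] can be uniform over all $\rho$, or cover the printed Euclidean scaling for every fixed $\rho$.

## 5 Conclusions

We have proved the convergence theorem for the robust zero-sum game of [1] by analyzing the model player alone. Sharpness absorbs both the adaptive sampling and the reuse of labels. The argument needs fewer assumptions and gives a statistical term of order $1/n$, which becomes exponentially small for large pools.

## References

[1] Zhu, D., Li, Z., Wang, X., Gong, B. and Yang, T. (2019). A robust zero-sum game framework for pool-based active learning. *AISTATS*, PMLR **89**:517–526.

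[2] Namkoong, H. and Duchi, J. C. (2017). Variance-based regularization with convex objectives. *Advances in Neural Information Processing Systems 30*.

[3] Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, **19**:1574–1609.

[4] Namkoong, H. and Duchi, J. C. (2016). Stochastic gradient methods for distributionally robust optimization with f-divergences. *Advances in Neural Information Processing Systems 29*.

[5] Polyak, B. T. (1987). *Introduction to Optimization*. Optimization Software.

[6] Nedić, A. and Bertsekas, D. P. (2010). The effect of deterministic noise in subgradient methods. *Mathematical Programming*, **125**:75–99.

[7] Shapiro, A. and Homem-de-Mello, T. (2000). On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM Journal on Optimization*, **11**:70–86.

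[8] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[9] Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, **4**:839–860.

[10] McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188. Cambridge University Press.

[11] Mertikopoulos, P., Papadimitriou, C. and Piliouras, G. (2018). Cycles in adversarial regularized learning. *ACM-SIAM Symposium on Discrete Algorithms*.

## Supplement

### A Proof of Theorem 1

Draw all labels in advance and let the queries reveal them. This does not change the law of the algorithm. We may assume $\Omega\ne\{\widehat w\}$. Let $V$ be the set of unit vectors $(w-\widehat w)/\|w-\widehat w\|$ with $w\in\Omega\setminus\{\widehat w\}$. For $v\in V$, define the slopes

$$h_i(v,y)=\lim_{s\downarrow0}\frac{\ell(\widehat w+sv;x_i,y)-\ell(\widehat w;x_i,y)}{s},\qquad \bar h_i(v)=\mathrm E\,h_i(v,y_i),$$

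which exist by convexity. Let $u_i=x_i/\|x_i\|$, with $u_i=0$ if $x_i=0$. On $\Omega$, each $\nabla\ell(\cdot\,;x_i,y)$ is a multiple of $u_i$ of norm at most $G$. Hence

$$|h_i(v,y)|\le G,\qquad |h_i(v,y)-h_i(v',y)|\le G\,|u_i^\top(v-v')|.\tag{2}$$

We measure the label noise by

$$Z=\sup_{v\in V}\frac1n\sum_i\xi_i(v),\qquad \xi_i(v)=\bar h_i(v)-h_i(v,y_i).$$

**Step 1: A lower bound on the slope.** Let $w=\widehat w+sv\in\Omega$ with $s>0$ and $v\in V$, and let $q\in\Delta_n$ attain the maximum defining $\mathcal R(w)$. By sharpness and the definition of $\delta$,

$$\frac1{\hat c}\le\frac{\mathcal R(w)-\mathcal R(\widehat w)}s\le\sum_iq_i\frac{\bar\ell_i(w)-\bar\ell_i(\widehat w)}s\le\frac1n\sum_i\frac{\bar\ell_i(w)-\bar\ell_i(\widehat w)}s+\delta G.$$

Letting $s\downarrow0$ gives $\frac1n\sum_i\bar h_i(v)\ge1/\hat c-\delta G$. The slope of a convex function is nondecreasing along a ray. So for every such $w$ and every $p\in\Delta_n$,

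$$\sum_ip_i\nabla\ell(w;x_i,y_i)^\top v\ \ge\ \sum_ip_ih_i(v,y_i)\ \ge\ \frac1n\sum_ih_i(v,y_i)-\delta G\ \ge\ \frac1{\hat c}-2\delta G-Z.\tag{3}$$

**Step 2: The label noise is small.** Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the labels. We claim that, for every bounded function $A$ on $V$,

$$\mathrm E\sup_v[A(v)+\xi_i(v)]\ \le\ B:=\mathrm E\sup_v[A(v)+2G\sigma_iu_i^\top v].\tag{4}$$

Writing out the two values of $\sigma_i$ gives

$$B=\sup_{v,v'}\tfrac12\big[A(v)+A(v')+2G|u_i^\top(v-v')|\big]\ \ge\ \sup_v A(v).$$

Put $\pi=\Pr(y_i=1)$ and $g=h_i(\cdot,-1)-h_i(\cdot,1)$. Then $\xi_i$ equals $(1-\pi)g$ with probability $\pi$, and $-\pi g$ otherwise. The left side of (4) is therefore the supremum over $v,v'$ of

$$\begin{aligned}&\pi\,[A(v)+(1-\pi)g(v)]+(1-\pi)\,[A(v')-\pi g(v')]\\&\qquad=\pi^2A(v)+(1-\pi)^2A(v')+2\pi(1-\pi)\,\frac{A(v)+A(v')+g(v)-g(v')}2 .\end{aligned}$$

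By (2), this is a convex combination of three numbers that are each at most $B$. This proves (4).

Apply (4) for $i=1,\dots,n$ in turn, each time conditioning on the other summands. We obtain

$$\mathrm EZ\le\frac{2G}n\,\mathrm E\Big\|\sum_i\sigma_iu_i\Big\|\le\frac{2G}n\Big(\sum_i\|u_i\|^2\Big)^{1/2}\le\frac{2G}{\sqrt n}.$$

McDiarmid's inequality [10] states that if $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $b$, then $\Pr(Z>\mathrm EZ+\varepsilon)\le\exp(-2\varepsilon^2/(nb^2))$ for $\varepsilon>0$. Here $b=2G/n$ by (2). Hence the event

$$\mathcal E=\Big\{Z\le\frac{2G}{\sqrt n}+\frac1{4\hat c}\Big\}$$

fails with probability at most $\exp(-n/(32\kappa^2))$. Since $2G(\delta+1/\sqrt n)\le1/(4\hat c)$ by hypothesis, the right side of (3) is at least $1/(2\hat c)$ on $\mathcal E$.

**Step 3: Descent.** Condition on any labels for which $\mathcal E$ holds, and let $d_t=\|w_t-\widehat w\|$. Projection onto $\Omega$ does not increase the distance to $\widehat w$, so

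$$d_{t+1}^2\le d_t^2-2\eta\,\nabla\ell(w_t;x_{i_t},y_{i_t})^\top(w_t-\widehat w)+\eta^2G^2 .$$

Given the labels and the past, $i_t$ has law $p_t\in\Delta_n$. By (3), the inner product has conditional mean at least $d_t/(2\hat c)$, which is also true when $d_t=0$. Thus

$$\mathrm Ed_{t+1}^2\le\mathrm Ed_t^2-\frac\eta{\hat c}\,\mathrm Ed_t+\eta^2G^2 .$$

Summing over $t$ and using $d_1\le2r$ gives $\mathrm Ed_\tau\le\hat c\,(4r^2/(\eta T)+\eta G^2)$. Since $\mathcal R$ is $G$-Lipschitz on $\Omega$, this yields the first term of the theorem. Outside $\mathcal E$ the excess risk is at most $M$, which yields the second. ∎

### B Proof of Corollary 2

Take either value of $n_0$. If $n<n_0$, the excess risk is at most $M\le Mn_0/n$. If $n\ge n_0$, then (1) gives $\delta+1/\sqrt n\le1/(8\kappa)$. So Theorem 1 applies, and $\exp(-n/(32\kappa^2))\le32\kappa^2/n\le n_0/n$. ∎

### C Proof of Proposition 3

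Write $w_t=w(s_t)$. Let $\zeta_t=1$ if $x_{i_t}=e_1$, and $\zeta_t=-1$ otherwise. Then $s_{t+1}$ is $s_t-\eta\zeta_t/2$ clipped to $[-\frac1{10},\frac1{10}]$. Let $k=\lfloor\alpha^{-1/2}\rfloor$, and take $T$ so large that $1\le k\le T/2$ and $k\eta\le1/10$. For $t\le T-k$ and $S=\zeta_t+\dots+\zeta_{t+k-1}$, we have

$$|s_t|+|s_{t+k}|\ge\eta|S|/2.\tag{5}$$

Indeed, either $|s_t|>1/20\ge k\eta/2$, or no clipping occurs during these $k$ steps.

Next, we show that the weights move slowly. Suppose $p_t$ is constant on each half of the pool, as $p_1$ is. Then so is $q_t$, and $\|q_t\|_1\ge1$. The projection of $q_t$ onto the whole simplex is $q_t/\|q_t\|_1$ in the KL case, and $(q_t-\theta\mathbb 1)_+$ with $\theta\ge0$ in the Euclidean case. This projection is constant on each half, so it lies in $\Delta_n$ and equals $p_{t+1}$. By induction, $p_{t+1}\le q_t\le e^{\alpha M}p_t$ entrywise for all $t$.

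Consequently, given the history before time $t$, each sequence $(i_t,\dots,i_{t+k-1})$ is at most $e^{\alpha Mk^2/2}\le e^{0.15}$ times as likely as under independent sampling from $p_t$.

For a sum $S'$ of $k$ independent signs with common mean $m$, we have $\mathrm ES'^2=k+k(k-1)m^2\ge k$ and

$$\mathrm ES'^4=3k^2-2k+k(k-1)(6k-8)m^2+k(k-1)(k-2)(k-3)m^4\le3(\mathrm ES'^2)^2 .$$

The Paley–Zygmund inequality states that $\Pr(W\ge\frac14\mathrm EW)\ge\frac9{16}(\mathrm EW)^2/\mathrm EW^2$ for $W\ge0$. With $W=S'^2$, it gives $\Pr(|S'|<\sqrt k/2)\le13/16$. Therefore

$$\Pr(|S|<\sqrt k/2)\le\tfrac{13}{16}e^{0.15}<\tfrac{19}{20}.$$

By (5), $\mathrm E|s_t|+\mathrm E|s_{t+k}|\ge\eta\sqrt k/80$. Summing over $t\le T-k$ gives

$$\mathrm E[\mathcal R(w_\tau)-\mathcal R(\widehat w)]=\mathrm E|s_\tau|\ge\frac{\eta\sqrt k}{320},$$

which is of order $T^{-3/8}$ and does not depend on $n$. ∎
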